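\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb, fullpage, indentfirst, cite}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{scenario}{Scenario}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Nb}{\mathcal{N}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\LARGE\bf Local Estimation of the Eigenvalue Distribution\\ of a Randomly Weighted Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we show that random weights can make the eigenvalue distribution of a nonsymmetric matrix $W$ on a graph a local quantity. We assume that $\|W\|\le1$ and that the weights on the nodes and on both directions of the edges are independent with bounded densities. We also assume one of three conditions: the two directions of each edge have the same law, the law of $W$ is invariant under a transitive group of node permutations, or the graph is a vertex expander. The first condition allows any graph. We give a two-stage distributed algorithm that estimates the distribution to expected earth mover's distance $\varepsilon$. The number of rounds in its first stage is polynomial in $1/\varepsilon$, the maximum degree, the density bound and, in the third case, the inverse expansion. It does not depend on the number of nodes. The second stage averages polynomially many numbers over the network. The analysis rests on a bound for the product of the small singular values of $W-z\Id$. For identically distributed bounded weights with bounded density, this bound also gives a limiting eigenvalue distribution on every locally convergent sequence of graphs of bounded degree. If the weights are centered, it gives the circular law on every sequence of regular graphs whose degree tends to infinity.
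\end{abstract}

\section{Introduction}\label{sec:intr}

The eigenvalues of a matrix attached to a network describe the modes of the linear dynamics that run on it. If the matrix is symmetric, their distribution is a local quantity. Its moments are weighted counts of short closed walks, so it can be estimated to a fixed accuracy from neighborhoods of a fixed radius \cite{CKSV18, BKM22}. Without symmetry this fails badly. Deleting one link from a directed ring moves every eigenvalue from the unit circle to the origin.

Several distributed algorithms estimate the spectrum of a Laplacian \cite{Sahai12, Franceschelli13} or of a general matrix $W$ on a graph \cite{YangTang15, Hayhoe20}. The algorithm of Yang and Tang \cite{YangTang15} performs $N$ linear iterations on an $N$-node graph and then solves an $N\times N$ Krylov system. They note that this system is almost surely nonsingular when the weights are random sensor measurements or have been randomly perturbed, and they leave open how to cope with its poor conditioning. This suggests asking whether the same randomness permits a well-conditioned method whose cost does not grow with $N$.

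The obstacle is familiar in random matrix theory. Local information determines the singular value distribution of $W-z\Id$, and this determines the eigenvalue distribution if the smallest singular values can be controlled \cite{BC12}. Control is available when noise is added to all entries \cite{Sniady02} or to randomly chosen entries \cite{SSZ24}, but such noise does not respect the graph. For prescribed patterns, Cook \cite{Cook18} treats the dense case and Tikhomirov \cite{Tikhomirov23} treats polynomially large degrees. The latter obtains the circular law for bandwidth at least $N^{33/34}$. Han reaches bandwidth $N^{1/2+c}$ \cite{Han25a}, and slowly growing bandwidth in block band models \cite{Han25b}. At bounded mean degree, limit laws are known for special models such as tridiagonal matrices \cite{GK00} and directed Erd\H{o}s--R\'enyi graphs \cite{SSS23}. We know of no such result for a general graph.

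In this paper, we answer the question for independent weights with bounded densities, in three scenarios (Section~\ref{sec:probform}). The first includes identically distributed measurements on an arbitrary undirected graph. We begin by showing that symmetry of the \emph{law} of $W$ controls the small singular values, with no condition on the topology (Theorem~\ref{thm:small}, Section~\ref{sec:small}). We then approximate the log-determinant of $W-z\Id$ by the value of a well-conditioned convex program (Theorem~\ref{thm:convex}, Section~\ref{sec:form}). Solving this program gives our main result: at bounded degree, the nodes can estimate the eigenvalue distribution using a number of local rounds that is independent of $N$ and polynomial in the inverse accuracy, followed by averaging (Theorem~\ref{thm:alg}, Section~\ref{sec:solve}). Last, we derive limit laws for sparse graphs and for regular graphs of growing degree (Section~\ref{sec:limit}) and list what remains open (Section~\ref{sec:conc}).

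\section{Problem Formulation}\label{sec:probform}

Let $\mathcal{G}$ be a connected undirected graph on $\V=\{1,\ldots,N\}$, $N\ge2$, with diameter $D$. Let $\Nb_i$ consist of node $i$ \emph{and} its neighbors. Put $d=\max_i|\Nb_i|$, $\Nb(S)=\bigcup_{i\in S}\Nb_i$, and $\B=\{(i,j):j\in\Nb_i\}$. Throughout, $W=[w_{ij}]\in\mathbb{R}^{N\times N}$ is a random matrix with independent entries that vanish outside $\B$. The norm $\|\cdot\|$ is Euclidean or spectral, $\mathbb{D}_r=\{z\in\mathbb{C}:|z|\le r\}$, and $C,c$ are positive constants that may change from line to line. They are absolute unless stated otherwise.

We use two assumptions, with parameters $\beta,\rho\ge1$:

\begin{assumption}\label{asm:weak}
Each entry $w_{ij}$ is either constant, or has a finite standard deviation $\sigma_{ij}>0$ and a density bounded by $\beta/\sigma_{ij}$. Each diagonal entry has a density bounded by $\rho$.
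\end{assumption}

\begin{assumption}\label{asm:strong}
Each $w_{ij}$ with $(i,j)\in\B$ has a density bounded by $\rho$, and $\|W\|\le1$ almost surely.
\end{assumption}

Assumption~\ref{asm:strong} implies Assumption~\ref{asm:weak} with $\beta=\rho$. For bounded weights, the norm condition is a choice of scale. In addition, we require one of the following:

\begin{scenario}\label{sce:rec}
For all $i,j$, the entries $w_{ij}$ and $w_{ji}$ have the same law.
\end{scenario}

\begin{scenario}\label{sce:hom}
A group $\Gamma$ of permutations acts transitively on $\V$, and $w_{g(i)g(j)}$ has the same law as $w_{ij}$ for all $g\in\Gamma$ and all $i,j$.
\end{scenario}

\begin{scenario}\label{sce:exp}
For some $\gamma\in(0,1]$, we have $|\Nb(S)|\ge(1+\gamma)|S|$ whenever $|S|\le N/2$.
\end{scenario}

In Scenarios~\ref{sce:rec} and~\ref{sce:hom} we set $\gamma=1$ in all bounds. Note that in Scenario~\ref{sce:rec} the entries $w_{ij}$ and $w_{ji}$ are independent, so $W$ itself may be far from symmetric. The perturbation in \cite{YangTang15} adds independent noise, uniform on $[-a,a]$, to the entries in $\B$ of a given matrix $\overline{W}$ on $\mathcal{G}$. If $\|\overline{W}\|\le1/2$ and $a\le1/(2d)$, the result satisfies Assumption~\ref{asm:strong} with $\rho=1/(2a)$. It falls in Scenario~\ref{sce:rec} if $\overline{W}$ is symmetric, and in Scenario~\ref{sce:exp} for every such $\overline{W}$ if $\mathcal{G}$ is an expander.

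Node $i$ knows $\Nb_i$, row $i$ of $W$, the scenario, and the parameters $d,\rho,\gamma$. One node is designated as the root. In a round, each node may send one real number to each neighbor. Arithmetic and communication are exact. Let $\mu_W=\frac1N\sum_\ell\delta_{\lambda^{(\ell)}}$, where $\lambda^{(1)},\ldots,\lambda^{(N)}$ are the eigenvalues of $W$ with multiplicities. Our goal is for every node to estimate $\mu_W$ in the earth mover's distance
\[
\dist(\mu,\nu)=\sup\Bigl\{\int f\,d\mu-\int f\,d\nu:\ f:\mathbb{C}\to\mathbb{R}\text{ is $1$-Lipschitz}\Bigr\}.
\]

\begin{remark}\label{rem:need}
Assumption~\ref{asm:strong} alone does not make $\mu_W$ local. On a ring, let $\overline{W}$ be half the cyclic shift, and perturb it as above with $a=0.01$. Since $\overline{W}$ is normal and the noise has norm at most $3a$, all eigenvalues have modulus at least $0.47$. Now delete the edge $\{N,1\}$. A diagonal similarity multiplies the superdiagonal by $0.1$ and the subdiagonal by $10$, so all eigenvalues have modulus below $0.17$. Thus one edge changes $\mu_W$ by at least $0.3$, for every $N\ge3$.\qed
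\end{remark}

\section{Bounding the Small Singular Values in Scenarios~\ref{sce:rec} and~\ref{sce:hom}}\label{sec:small}

In this section, we show that the small singular values of $W-z\Id$ contribute little to its log-determinant. Only Assumption~\ref{asm:weak} is needed.

Fix $z\in\mathbb{C}$ and let $M=W-z\Id$. As a polynomial in the diagonal entries, $\det M$ is nonzero, so $X=M^{-1}$ exists almost surely. For $\eta\ge0$, define
\[
U(z)=\frac1N\log|\det M|,\qquad U_\eta(z)=\frac1{2N}\log\det(MM^*+\eta^2\Id).
\]
For a square matrix $Z$, the Cauchy--Binet formula gives
\begin{align}
p_Z(x,y):=\det\bigl(\Id+\diag(x)Z\diag(y)Z^*\bigr)=\sum_{|I|=|J|}|\det Z_{I,J}|^2x^Iy^J,\label{eq:p}
\end{align}
where $x^I=\prod_{i\in I}x_i$ and the empty minor is $1$. With $\mathbf{1}$ denoting the all-one vector,
\begin{align}
2N(U_\eta-U)=\log p_X(\eta\mathbf{1},\eta\mathbf{1})\ge0.\label{eq:diff}
\end{align}
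We also recall Jacobi's identity: up to sign, $\det M\det X_{I,J}$ is the minor of $M$ obtained by deleting the rows $J$ and the columns $I$.

By \eqref{eq:diff}, we must bound all minors of $X$. The diagonal noise controls the principal minors. These control any product of minors that is unchanged by diagonal similarity. Symmetry of the law then controls the expected logarithm of each minor, and concentration lets us sum over all of them.

The following lemma makes the passage from principal to general minors. It is a variant of Gurvits's capacity inequality \cite{Gurvits08}, and its proof follows the method of \cite{AO17, SV19}.

\begin{lemma}\label{lem:cap}
Let $Z$ be a square complex matrix, $\A$ a subset of its index set, $s,\theta>0$, and $\eta\ge0$. Let $\Omega$ be the set of $(x,y)$ such that $x_e,y_e>0$ and $x_ey_e=s\theta^2$ for $e\in\A$, and $x_e=y_e=\eta$ for $e\notin\A$. Then
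\[
\inf_\Omega p_Z\le(1+s)^{|\A|}\sum_{S\subset\A}\ \sum_{\substack{I,J\subset\A^c\\ |I|=|J|}}\theta^{2|S|}\eta^{2|I|}|\det Z_{S\cup I,S\cup J}|^2.
\]
\end{lemma}

\begin{proof}
A real polynomial is \emph{stable} if it does not vanish when all variables have positive imaginary part. We use three standard facts \cite{Wagner11, AO17}:
\begin{enumerate}
\item[(a)] Fixing a variable of a stable polynomial at a real value gives a stable polynomial or zero.
\item[(b)] The same holds for applying $1-\theta^2\partial_u\partial_v$, where $u,v$ are two of the variables.
\item[(c)] If $a_0+a_1u+a_2v+a_3uv$ is stable, then $a_1a_2\ge a_0a_3$.
\end{enumerate}
Call $q(x,y)$ \emph{admissible} if it is affine in each variable, its coefficients are nonnegative, its constant term is positive, and $q(x,-y)$ is stable. The polynomial $p_Z$ is admissible. Indeed, if all variables have positive imaginary part, then $\diag(x)^{-1}-Z\diag(y)Z^*$ has negative definite imaginary part and is therefore nonsingular.

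Write an admissible $q$ as $q_0+q_1x_e+q_2y_e+q_3x_ey_e$, where $q_0,\ldots,q_3$ involve only the other variables, and put $\mathcal{T}_eq=q_0+\theta^2q_3$. Applying (b) to $q(x,-y)$ and setting $x_e=y_e=0$ shows that $\mathcal{T}_eq$ is admissible. For nonnegative values of the other variables, (a) and (c) give $q_1q_2\le q_0q_3$. Hence
\[
\inf_{x_e,y_e>0,\ x_ey_e=s\theta^2}q=q_0+2\theta\sqrt{sq_1q_2}+s\theta^2q_3\le\bigl(\sqrt{q_0}+\theta\sqrt{sq_3}\bigr)^2\le(1+s)\mathcal{T}_eq.
\]
Applying this for each $e\in\A$ in turn, and using \eqref{eq:p}, proves the lemma.
\end{proof}

The next lemma is a fractional moment estimate in the spirit of \cite{AM93}. We write $\partial_S$ for the mixed derivative in the variables indexed by $S$.

\begin{lemma}\label{lem:frac}
Let $\xi_e$, $e\in\A$, be independent real random variables with densities bounded by $\rho$. Let $P$ be a nonzero polynomial with values in $\mathbb{C}^m$ that is affine in each $\xi_e$. Then, for $S\subset\A$ and $\theta>0$,
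\[
\E\Bigl(\frac{\|\partial_SP\|}{\|P\|}\Bigr)^{1/2}\le(8\rho)^{|S|/2},\qquad
\E\log\sum_{S\subset\A}\theta^{|S|}\frac{\|\partial_SP\|}{\|P\|}\le6|\A|\sqrt{\rho\theta}.
\]
\end{lemma}

\begin{proof}
Label $S=\{1,\ldots,k\}$ and put $P_t=\partial_1\cdots\partial_tP$. We may assume $P_k\not\equiv0$, so that every $P_t$ is almost surely nonzero. Both $P_t$ and $P_{t-1}-\xi_tP_t$ are free of $\xi_1,\ldots,\xi_t$. Projecting onto $P_t$ gives $\|P_{t-1}\|\ge|\xi_t-c_t|\,\|P_t\|$, where $c_t\in\mathbb{C}$ is also free of $\xi_1,\ldots,\xi_t$. For every fixed $b\in\mathbb{C}$,
\[
\E|\xi_t-b|^{-1/2}\le2\rho\int_0^{1/(2\rho)}u^{-1/2}\,du=\sqrt{8\rho}.
\]
Integrating $\prod_t|\xi_t-c_t|^{-1/2}$ over $\xi_1,\ldots,\xi_k$, in this order, gives the first bound. By Jensen's inequality and subadditivity of the square root, the second expectation is at most $2\log(1+\sqrt{8\rho\theta})^{|\A|}\le6|\A|\sqrt{\rho\theta}$.
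\end{proof}

We will use the two lemmas together with $\theta=s^2/\rho$. Since a sum of squares of nonnegative numbers is at most the square of their sum, Lemma~\ref{lem:frac} then gives
\begin{align}
\E\log\Bigl[(1+s)^{|\A|}\sum_{S\subset\A}\theta^{2|S|}\frac{\|\partial_SP\|^2}{\|P\|^2}\Bigr]\le13s|\A|.\label{eq:13}
\end{align}

\begin{lemma}\label{lem:conc}
Under Assumption~\ref{asm:weak}, let $m$ be a minor of $M$ that is not almost surely zero. Then $f=\log|m|$ is integrable, and $\E e^{\lambda(f-\E f)}\le e^{C\beta^2\lambda^2N}$ for real $\lambda$ with $|\lambda|\le1/2$.
\end{lemma}

\begin{proof}
The minor is a nonzero polynomial in the nonconstant entries, affine in each. We have $\E|m|^2<\infty$. Also $\E|m|^{-1/2}<\infty$, by Lemma~\ref{lem:frac} with $S$ indexing a monomial of top degree. So $f$ is integrable.

Condition on all rows except row $i$. Then $m=b+\sum_jb_j\xi_j$, where the $\xi_j$ are the standardized nonconstant entries of row $i$. Their densities are at most $\beta$. Put $v^2=\sum_j|b_j|^2$ and $\omega^2=|b|^2+v^2$, which is almost surely positive. We claim that
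\begin{align}
\Prob(|m|\le t\omega)\le4\beta t^{2/3},\qquad t>0.\label{eq:ball}
\end{align}
This is trivial for $t>1/8$, so let $t\le1/8$. If $v<t^{1/3}\omega$, the event forces $|m-b|\ge\omega/2$, and Chebyshev's inequality gives \eqref{eq:ball}. Otherwise we use \cite[Theorem~1.2]{RV15}: a linear combination of independent real variables with densities at most $\beta$, whose real coefficients form a unit vector, has density at most $\sqrt2\beta$. Thus the real or the imaginary part of $m$ has density at most $2\beta/v$, which again gives \eqref{eq:ball}.

Together with Markov's inequality for $|m|^2$, this shows that $\zeta=\log(|m|/\omega)$ satisfies $\Prob(|\zeta|>u)\le5\beta e^{-2u/3}$. Hence $\E e^{0.6|\zeta|}\le C\beta$. With an independent copy $\zeta'$,
\[
\E e^{\lambda(\zeta-\E\zeta)}\le\E\cosh\bigl(\lambda(\zeta-\zeta')\bigr)\le1+\lambda^2\E\bigl[(\zeta-\zeta')^2e^{|\zeta-\zeta'|/2}\bigr]\le e^{C\beta^2\lambda^2}.
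\]
That is, $\E_ie^{\lambda(f-\E_if)}\le e^{C\beta^2\lambda^2}$, where $\E_i$ integrates over row $i$ only. When the rows are revealed in order, the $i$th martingale increment of $f$ is $\E[f-\E_if\mid\text{rows }1,\ldots,i]$. By Jensen's inequality, it obeys the same bound given the first $i-1$ rows. Multiplying the $N$ bounds completes the proof.
\end{proof}

We can now prove the central estimate. Neither the degree nor the size of the entries appears in it.

\begin{theorem}\label{thm:small}
Suppose Assumption~\ref{asm:weak} holds, in Scenario~\ref{sce:rec} or~\ref{sce:hom}. Then, for all $z\in\mathbb{C}$, $\eta>0$, and $0<s\le1/8$,
\begin{align}
\E\bigl[\det(\Id+\eta^2XX^*)^s\bigr]\le\exp\bigl(N(C\beta^2s^2+6(\rho\eta)^s)\bigr).\label{eq:main}
\end{align}
In particular,
\begin{align}
0\le\E[U_\eta(z)-U(z)]\le C\beta^2s\qquad\text{whenever }\eta\le s^{2/s}/\rho.\label{eq:ui}
\end{align}
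\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:cap} with $Z=X$, $\A=\V$, and $\theta=s^2/\rho$. By Jacobi's identity, $|\det X_{S,S}|=|\partial_S\det M|/|\det M|$, where the derivatives are in the diagonal entries. Conditioning on the other entries and using \eqref{eq:13}, we get
\begin{align}
\E\log\inf_\Omega p_X\le13sN.\label{eq:inf}
\end{align}

Fix $I,J$ of size $k$ such that $\det X_{I,J}$ is not almost surely zero. Define a list of pairs $(I_1,J_1),\ldots,(I_n,J_n)$ as follows. In Scenario~\ref{sce:rec}, it consists of $(I,J)$ and $(J,I)$. In Scenario~\ref{sce:hom}, it consists of $(gI,gJ)$ for $g\in\Gamma$. The list has two properties.

First, each $|\det X_{I_t,J_t}|$ has the law of $|\det X_{I,J}|$. This is because the law of $X$ is invariant under transposition in Scenario~\ref{sce:rec} and under $\Gamma$ in Scenario~\ref{sce:hom}.

Second, each node lies in as many of the sets $I_t$ as of the sets $J_t$. This is clear in Scenario~\ref{sce:rec}, and in Scenario~\ref{sce:hom} both counts equal $k|\Gamma|/N$. Therefore $\prod_tx^{I_t}y^{J_t}=(s^5/\rho^2)^{kn}$ at every point of $\Omega$.

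Each term in \eqref{eq:p} is at most the whole sum. Taking the geometric mean of the $n$ terms on our list gives
\[
\frac1n\sum_{t=1}^n\log|\det X_{I_t,J_t}|^2\le k\log\frac{\rho^2}{s^5}+\log\inf_\Omega p_X.
\]
By the first property and \eqref{eq:inf},
\[
\E\log|\det X_{I,J}|^2\le k\log(\rho^2/s^5)+13sN.
\]
Up to sign, $\det X_{I,J}$ is a ratio of two minors of $M$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:conc} with $\lambda=\pm4s$ therefore give
\[
\E|\det X_{I,J}|^{2s}\le(\rho^2/s^5)^{sk}e^{C\beta^2s^2N}.
\]
This also holds for the minors that vanish almost surely. By \eqref{eq:p} and subadditivity of $u\mapsto u^s$, the left side of \eqref{eq:main} is at most
\[
e^{C\beta^2s^2N}\sum_{k=0}^N\binom Nk^2(\rho\eta s^{-5/2})^{2sk}\le e^{C\beta^2s^2N}\bigl(1+(\rho\eta)^ss^{-5s/2}\bigr)^{2N}.
\]
Since $s^{-5s/2}<3$, we obtain \eqref{eq:main}. Then \eqref{eq:ui} follows from \eqref{eq:diff} and Jensen's inequality.
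\end{proof}

\begin{remark}\label{rem:sharp}
For fixed $\beta,\rho$ and $\eta=e^{-t}$, the bound \eqref{eq:ui} is $O(t^{-1}\log t)$. In Scenario~\ref{sce:hom} this is optimal up to the logarithm. On a ring, take $z=0$ and $(Wv)_i=v_{i+1}-e^{\xi_i}v_i$, with $\xi_i$ uniform on $[-1,1]$. Let $t$ be a large integer with $t^2\le N/4$. On an arc of $t^2$ nodes, solve $v_{i+1}=e^{\xi_i}v_i$ with $v>0$, and set $v=0$ elsewhere. By the central limit theorem, with probability at least $c$ the value of $\log v$ at the midpoint exceeds both end values by $2t+2$. In that case $\|Wv\|\le e^{-2t}\|v\|$. For separated arcs, the vectors $v$ have disjoint supports, as do the vectors $Wv$. So on average at least $cN/t^2$ singular values are at most $e^{-2t}$, and $\E[U_\eta-U]\ge c/t$.\qed
\end{remark}

\section{Forming a Convex Program}\label{sec:form}

By Remark~\ref{rem:sharp}, approximating $U$ by $U_\eta$ can require an exponentially small $\eta$, and hence a badly conditioned matrix. In this section, we avoid this by letting each node choose a scale factor. We work under Assumption~\ref{asm:strong} and take $z\in\mathbb{D}_2$, so that $\|M\|\le3$.

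For $\kappa\in(0,1)$ and $\varphi\in\mathbb{R}^N$, put $r_i=\sum_{j\in\Nb_i}e^{\varphi_j}$, $T=\diag(e^{\varphi})$, $R=\diag(r)$, and
\[
\Phi(\varphi)=\log\det(MTM^*+\kappa R)-\sum_j\varphi_j.
\]
Objectives of this type were used to approximate mixed discriminants in \cite{GS02}. We have $MTM^*+\kappa R=\sum_je^{\varphi_j}Q_j$, where $Q_j$ is positive semidefinite and supported on $\Nb_j\times\Nb_j$. By Cauchy--Binet, the determinant is a homogeneous polynomial of degree $N$ in the $e^{\varphi_j}$, with nonnegative coefficients and degree at most $d$ in each. Thus $\Phi$ is convex, satisfies $|\partial_j\Phi|\le d$, and is unchanged when a constant is added to $\varphi$. Moreover,
\begin{align}
\Psi(\varphi):=\Phi(\varphi)-2NU(z)=\log p_X(e^{-\varphi},\kappa r)\ge0.\label{eq:psi}
\end{align}
So $\Phi/(2N)$ is always an upper bound for $U(z)$. The next two lemmas will show that it is nearly tight for some $\varphi$ of moderate size.

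\begin{lemma}\label{lem:scale}
Suppose Assumption~\ref{asm:strong} holds. Let $s\in(0,1]$, $\eta\in[0,1]$, and $\kappa=s^5/(d\rho^2)$. Then
\[
\E\inf\{\Psi(\varphi):\|\varphi\|_\infty\le\log(1/\eta)\}\le13dsN+2N\,\E[U_\eta-U],
\]
where $\varphi$ is unconstrained if $\eta=0$.
\end{lemma}

\begin{proof}
For $e=(i,j)\in\B$, put $a(e)=j$ and $b(e)=i$. For $e\in\V$, put $a(e)=b(e)=e$. Define $Z_{ef}=X_{a(e)b(f)}$ on the index set $\B\sqcup\V$, and apply Lemma~\ref{lem:cap} with $\A=\B$ and $\theta=s^2/\rho$.

Let $P$ be the vector with coordinates $\eta^{|I|}\det M\det X_{I,J}$, for $I,J\subset\V$ with $|I|=|J|$. By Jacobi's identity, $P$ is affine in each $w_{ij}$. By \eqref{eq:diff}, $\|P\|^2=|\det M|^2e^{2N(U_\eta-U)}$. Differentiating a minor in $w_{ij}$ deletes row $i$ and column $j$, up to sign. Hence, for $S\subset\B$,
\[
|\partial_S(\det M\det X_{I,J})|=|\det M|\,|\det Z_{S\cup I,S\cup J}|,
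\]
where both sides vanish if a row or column would be deleted twice. The sum in Lemma~\ref{lem:cap} is therefore $\sum_S\theta^{2|S|}\|\partial_SP\|^2/|\det M|^2$. Since $|\B|\le dN$, \eqref{eq:13} gives
\[
\E\log\inf_\Omega p_Z\le13dsN+2N\,\E[U_\eta-U].
\]

Now let $(x,y)\in\Omega$. Collecting repeated rows and columns in \eqref{eq:p} gives $p_Z(x,y)=p_X(\bar x,\bar y)$, where
\[
\bar x_j=\eta+\sum_{i\in\Nb_j}x_{(i,j)},\qquad\bar y_i=\eta+\sum_{j\in\Nb_i}y_{(i,j)}.
\]
For $(i,j)\in\B$ we have $\bar y_i\bar x_j\ge s\theta^2=\kappa d$. Define $e^{\varphi_j}=\max(1/\bar x_j,\eta)$. Then $\|\varphi\|_\infty\le\log(1/\eta)$ and $e^{-\varphi_j}\le\bar x_j$. Since $\kappa d\le1$, we also have $\kappa r_i\le\kappa d\max_{j\in\Nb_i}e^{\varphi_j}\le\bar y_i$. The coefficients of $p_X$ are nonnegative, so $\Psi(\varphi)\le\log p_Z(x,y)$.
\end{proof}

\begin{lemma}\label{lem:clip}
Suppose Assumption~\ref{asm:strong} holds in Scenario~\ref{sce:exp}, and let $L=\log(9/\kappa)$. For every $\varphi$ and every integer $m\ge0$, there is $\varphi'$ with $\|\varphi'\|_\infty\le(m+1)L$ and
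\[
\Psi(\varphi')\le(1+4d/\gamma)\Psi(\varphi)+(1+\gamma)^{-m}dLN/\gamma.
\]
\end{lemma}

\begin{proof}
Shift $\varphi$ so that $0$ is a median of its coordinates, and write $\Psi=\Psi(\varphi)$. Put $\psi_i=\max_{j\in\Nb_i}\varphi_j$. Let $\varphi_{[k]}$ and $\psi_{[k]}$ denote the $k$th largest coordinates, and $\sigma_k(\cdot)$ the $k$th largest singular value.

For $Z=\sqrt\kappa\,T^{-1/2}XR^{1/2}$, we have $e^\Psi=\det(\Id+ZZ^*)$. Since $\|M\|\le3$ and $r_i\ge e^{\psi_i}$, we also have $\sigma_k(T^{1/2}Z)^2\ge e^{\psi_{[k]}-L}$. The Gel'fand--Naimark inequality \cite[Section~III.4]{Bhatia97} states that, for every index set $S$,
\[
\prod_{k\in S}\sigma_k(T^{1/2}Z)\le\prod_{k\in S}\sigma_k(T^{1/2})\prod_{k\le|S|}\sigma_k(Z).
\]
The last product is at most $e^{\Psi/2}$. It follows that
\begin{align}
\Psi\ge\sum_k(\psi_{[k]}-L-\varphi_{[k]})_+=\int_{\mathbb{R}}\bigl(|\{\psi>v+L\}|-|\{\varphi>v\}|\bigr)_+\,dv.\label{eq:level}
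\end{align}

For $v>0$, we have $\{\psi>v\}=\Nb(\{\varphi>v\})$ and $\Nb(\{\psi\le-v\})\subset\{\varphi\le-v\}$. By expansion,
\[
|\{\psi>v\}|\ge(1+\gamma)|\{\varphi>v\}|,\qquad(1+\gamma)|\{\psi\le-v\}|\le|\{\varphi\le-v\}|.
\]
Let $J_\pm(u)=\sum_i(\pm\varphi_i-u)_+$ for $u\ge0$. Restricting the integral in \eqref{eq:level} to $v>u$ gives $(1+\gamma)J_+(u+L)-J_+(u)\le\Psi$. Restricting it to $v<-u-L$ and passing to complements gives $J_-(u+L)-J_-(u)/(1+\gamma)\le\Psi$. So both functions satisfy
\[
(1+\gamma)J_\pm(u+L)\le J_\pm(u)+2\Psi,\qquad J_\pm(0)\le J_\pm(L)+LN/2.
\]
These inequalities give $J_\pm(L)\le2\Psi/\gamma+LN/(2\gamma)$ and, by induction,
\[
J_\pm((m+1)L)\le2\Psi/\gamma+(1+\gamma)^{-m}LN/(2\gamma).
\]
Obtain $\varphi'$ by truncating $\varphi$ at $\pm(m+1)L$. Then $\|\varphi-\varphi'\|_1=J_+((m+1)L)+J_-((m+1)L)$, and the claim follows from $|\partial_j\Psi|\le d$.
\end{proof}

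\begin{theorem}\label{thm:convex}
Suppose Assumption~\ref{asm:strong} holds in any of the three scenarios, and let $\delta\in(0,1)$. There are $\kappa\in(0,1)$ and $K\ge1$, depending only on the scenario and on $d,\rho,\gamma,\delta$, such that $1/\kappa$ and $K$ are at most $(d\rho/(\gamma\delta))^C$ and
\[
\E\min_{\|\varphi\|_\infty\le K}\Psi(\varphi)\le\delta N\qquad\text{for every }z\in\mathbb{D}_2.
\]
\end{theorem}

\begin{proof}
In Scenarios~\ref{sce:rec} and~\ref{sce:hom}, use Lemma~\ref{lem:scale} with $\eta=s^{2/s}/\rho$ and put $K=\log(1/\eta)$. By \eqref{eq:ui}, the expected minimum is at most $(13d+C\rho^2)sN$. Take $s=\delta/(13d+C\rho^2)$.

In Scenario~\ref{sce:exp}, use Lemma~\ref{lem:scale} with $\eta=0$ and $s=\gamma\delta/(130d^2)$. Then apply Lemma~\ref{lem:clip} with the least $m$ such that $(1+\gamma)^{-m}dL/\gamma\le\delta/2$, and put $K=(m+1)L$. In both cases $1/\kappa$ and $K$ are polynomially bounded.
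\end{proof}

\section{Solving the Convex Program}\label{sec:solve}

In this section, we minimize $\Phi$ by a distributed iteration and recover $\mu_W$ from the resulting values. Fix $\delta$, and let $\kappa$ and $K$ be as in Theorem~\ref{thm:convex}.

Let $F=F(\varphi)$ be the matrix with a column $e^{\varphi_j/2}R^{-1/2}M\mathbf{e}_j$ for each $j\in\V$ and a column $\sqrt\kappa\,e^{\varphi_j/2}R^{-1/2}\mathbf{e}_i$ for each $(i,j)\in\B$. Here the $\mathbf{e}_i$ are the standard basis vectors. Node $j$ stores the coordinates indexed by $\mathcal{C}_j=\{j\}\cup\{(i,j):i\in\Nb_j\}$. Once neighbors have exchanged their values of $\varphi$, node $i$ knows row $i$ of $F$. Multiplication by $F$ or $F^*$ then takes $O(1)$ rounds.

Put $H=FF^*=R^{-1/2}MTM^*R^{-1/2}+\kappa\Id$. By the Cauchy--Schwarz inequality, $|(R^{-1/2}MT^{1/2}v)_i|^2\le\sum_j|M_{ij}|^2|v_j|^2$. Each column of $M$ has norm at most $3$, so
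\begin{align}
\kappa\Id\preceq H\preceq10\,\Id\qquad\text{for every }\varphi.\label{eq:cond}
\end{align}
The matrix $\Pi=F^*H^{-1}F$ is an orthogonal projection of rank $N$, and
\begin{align}
\Phi=\tr\log H+\sum_i(\log r_i-\varphi_i),\qquad\partial_j\Phi=\sum_{e\in\mathcal{C}_j}\Pi_{ee}-1.\label{eq:grad}
\end{align}

Let $Y=\Id-H/10$ and $\tau=\delta/(dK)$. Let $n$ be the least integer with $(10/\kappa)(1-\kappa/10)^n\le\tau$, and define
\[
\widetilde\Pi=\frac1{10}\sum_{k=0}^{n-1}F^*Y^kF,\qquad\Lambda=(\log10)\Id-\sum_{k=1}^{n-1}\frac{Y^k}k.
\]
Each can be applied to a vector in $O(n)$ rounds. By \eqref{eq:cond},
\begin{align}
0\preceq\widetilde\Pi\preceq\Pi,\quad\|\Pi-\widetilde\Pi\|\le\tau,\quad\|\Lambda-\log H\|\le\tau,\quad\|\Lambda\|\le\log(10/\kappa).\label{eq:trunc}
\end{align}

Fix a $(\delta^2/\rho)$-net $\mathcal{Z}\subset\mathbb{D}_2$ with $O(\rho^2/\delta^4)$ points and a $\delta$-net $\mathcal{Z}'\subset\mathbb{D}_1$ with $O(1/\delta^2)$ points. For a probability measure $\nu$ on $\mathbb{D}_1$, put $U^\nu(z)=\int\log|z-\lambda|\,d\nu(\lambda)$, so that $U=U^{\mu_W}$. The algorithm below combines projected stochastic gradient descent \cite{NJLS09} with the random sign estimator of \cite{Hutchinson90}. All sign vectors have fresh, independent, uniform coordinates, which the nodes generate locally.

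\begin{algorithm}\label{alg:main}
The first stage performs Steps 1--3 for each $z\in\mathcal{Z}$. The second stage consists of Steps 4 and 5.
\begin{enumerate}
\item Set $\varphi(0)=0$, $\alpha=\delta/d$, and $n_1=\lceil dK^2/\delta^2\rceil$. For $t=0,\ldots,n_1-1$, the nodes draw a sign vector $g$ indexed by $\V\sqcup\B$ and compute $\widetilde\Pi g$ at $\varphi(t)$. Node $j$ forms
\[
h_j(t)=\sum_{e\in\mathcal{C}_j}g_e\operatorname{Re}(\widetilde\Pi g)_e-1
\]
and lets $\varphi_j(t+1)$ be the point of $[-K,K]$ nearest to $\varphi_j(t)-\alpha h_j(t)$.
\item Node $j$ sets $\bar\varphi_j=n_1^{-1}\sum_{t<n_1}\varphi_j(t)$.
\item With all quantities evaluated at $\bar\varphi$, node $i$ lets $u_i(z)$ be the mean of
\[
\tfrac12\bigl(g_i\operatorname{Re}(\Lambda g)_i+\log r_i-\bar\varphi_i\bigr)
\]
over $n_2=\lceil\delta^{-2}\log^2(10/\kappa)\rceil$ sign vectors $g$ indexed by $\V$.
\item The nodes compute the averages $\widehat U(z)=\frac1N\sum_iu_i(z)$, $z\in\mathcal{Z}$, on a breadth-first search tree from the root, and broadcast them.
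\item Each node extends $\widehat U$ to $\mathbb{D}_2$ by using the nearest point of $\mathcal{Z}$. It outputs a probability measure $\widehat\mu$ on $\mathcal{Z}'$ that minimizes the convex function $\nu\mapsto\|U^\nu-\widehat U\|_{L^1(\mathbb{D}_2)}$.\hfill$\blacksquare$
\end{enumerate}
\end{algorithm}

To analyze the last step, we use a standard smoothing argument:

\begin{lemma}\label{lem:emd}
For probability measures $\mu,\nu$ on $\mathbb{D}_1$, we have $\dist(\mu,\nu)\le C\|U^\mu-U^\nu\|_{L^1(\mathbb{D}_2)}^{1/2}$.
\end{lemma}

\begin{proof}
Let $b$ denote the $L^1$ norm. Take a $1$-Lipschitz $f$ with $f(0)=0$. Multiply it by a fixed smooth cutoff that equals $1$ on $\mathbb{D}_1$ and vanishes outside $\mathbb{D}_{3/2}$, and mollify at scale $t\le1/2$. The result $f_t$ is supported in $\mathbb{D}_2$, is within $Ct$ of $f$ on $\mathbb{D}_1$, and satisfies $|\Delta f_t|\le C/t$. Since $\int f_t\,d(\mu-\nu)=\frac1{2\pi}\int\Delta f_t\,(U^\mu-U^\nu)$, we get $\dist(\mu,\nu)\le C(t+b/t)$. Optimizing over $t$ proves the claim for $b\le1/4$. For larger $b$, use $\dist(\mu,\nu)\le2$.
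\end{proof}

\begin{theorem}\label{thm:alg}
Suppose Assumption~\ref{asm:strong} holds in any of the three scenarios, and let $\varepsilon\in(0,1)$. With $\delta=c\varepsilon^2$, Algorithm~\ref{alg:main} gives every node an estimate satisfying
\[
\E\dist(\widehat\mu,\mu_W)\le\varepsilon,
\]
where the expectation is over $W$ and the signs. The first stage takes at most $(d\rho/(\gamma\varepsilon))^C$ rounds, whatever the value of $N$. The second takes $O(D+\rho^2/\varepsilon^8)$ rounds.
\end{theorem}

\begin{proof}
Fix $z\in\mathcal{Z}$, condition on $W$, and let $\varphi^*$ minimize $\Phi$ on $[-K,K]^N$. Given $\varphi(t)$, \eqref{eq:grad} and \eqref{eq:trunc} show that the mean of $h_j(t)$ is within $(d+1)\tau$ of $\partial_j\Phi(\varphi(t))$. Also, since $d\ge2$,
\[
\E\|h(t)\|^2\le2(d+1)\,\E\|\widetilde\Pi g\|^2+2N\le(2d+4)N\le4dN.
\]
Projection onto the box does not increase distances, so
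\[
\|\varphi(t+1)-\varphi^*\|^2\le\|\varphi(t)-\varphi^*\|^2-2\alpha\,h(t)^T(\varphi(t)-\varphi^*)+\alpha^2\|h(t)\|^2.
\]
Taking expectations, summing over $t$, and using convexity, we obtain
\[
\E\Phi(\bar\varphi)-\Phi(\varphi^*)\le N\Bigl(\frac{K^2}{2\alpha n_1}+2\alpha d+2K(d+1)\tau\Bigr)\le6\delta N.
\]
In Step~3, $g^T\Lambda g$ has mean $\tr\Lambda$ and variance at most $2N\|\Lambda\|^2$. By \eqref{eq:grad} and \eqref{eq:trunc}, it follows that $\E|2N\widehat U(z)-\Phi(\bar\varphi)|\le3\delta N$. Averaging over $W$ and using \eqref{eq:psi} and Theorem~\ref{thm:convex}, we get $\E|\widehat U(z)-U(z)|\le5\delta$.

For any $z'$, expansion in the diagonal entries gives
\[
|\det(W-z'\Id)|\le\sum_{S\subset\V}|z-z'|^{|S|}|\partial_S\det(W-z\Id)|.
\]
By Lemma~\ref{lem:frac}, $\E(U(z')-U(z))_+\le6\sqrt{\rho|z-z'|}$. The same holds with $z$ and $z'$ exchanged. The choice of $\mathcal{Z}$ thus gives $\E\|\widehat U-U\|_{L^1(\mathbb{D}_2)}\le C\delta$.

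Moving each eigenvalue to the nearest point of $\mathcal{Z}'$ changes $U$ by at most $C\delta$ in $L^1(\mathbb{D}_2)$, because the integral of $|z-\lambda|^{-1}$ over $\mathbb{D}_2$ is at most $4\pi$ for every $\lambda$. By the minimality of $\widehat\mu$ and the triangle inequality, $\E\|U^{\widehat\mu}-U\|_{L^1(\mathbb{D}_2)}\le C\delta$. Lemma~\ref{lem:emd} now gives $\E\dist(\widehat\mu,\mu_W)\le C\sqrt\delta\le\varepsilon$.

The first stage takes $O(|\mathcal{Z}|(n_1+n_2)n)$ rounds, which is polynomial by Theorem~\ref{thm:convex}. The tree can be built in $O(D)$ rounds, and the sums and the node count can be pipelined along it in $O(D+|\mathcal{Z}|)$ rounds.
\end{proof}

\section{Limit Laws}\label{sec:limit}

In this section, we apply the preceding estimates to sequences of matrices $W_N$ with $N\to\infty$.

\subsection{Convergence to the Brown Measure}

Let $w$ be an element of a von Neumann algebra with a normal tracial state $\mathrm{Tr}$. Its \emph{Brown measure} is the probability measure $\mu_w$ with $U^{\mu_w}(z)=\mathrm{Tr}\log|w-z|$ \cite{Brown86}. We say that $W_N\to w$ \emph{in $*$-moments} if the normalized trace of every word in $W_N,W_N^*$ converges in probability to the trace of the same word in $w,w^*$.

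\begin{theorem}\label{thm:brown}
Suppose that $\|W_N\|\le1$ and $W_N\to w$ in $*$-moments. Suppose also that either Assumption~\ref{asm:weak} holds in Scenario~\ref{sce:rec} or~\ref{sce:hom} with fixed $\beta,\rho$, or Assumption~\ref{asm:strong} holds in Scenario~\ref{sce:exp} with fixed $d,\rho,\gamma$. Then $\E\dist(\mu_{W_N},\mu_w)\to0$.
\end{theorem}

\begin{proof}
As $\eta\to0$, we have $\E[U_\eta(z)-U(z)]\to0$ uniformly in $N$ and $z\in\mathbb{D}_2$. In the first case this is \eqref{eq:ui}. In the second it follows from Theorem~\ref{thm:convex}, because \eqref{eq:diff} and \eqref{eq:psi} give $2N(U_\eta-U)\le\Psi(\varphi)$ whenever $\|\varphi\|_\infty\le K$ and $\eta\le\sqrt\kappa e^{-K}$.

For fixed $\eta>0$, approximate $u\mapsto\log(u+\eta^2)$ uniformly by polynomials on $[0,9]$. This shows that $U_\eta$ converges to $\frac12\mathrm{Tr}\log(|w-z|^2+\eta^2)$ in expected $L^1(\mathbb{D}_2)$ norm. As $\eta\to0$, the latter function decreases to the integrable function $U^{\mu_w}$. Hence $\E\|U-U^{\mu_w}\|_{L^1(\mathbb{D}_2)}\to0$, and Lemma~\ref{lem:emd} applies.
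\end{proof}

We give two examples, each after a fixed rescaling to make $\|W_N\|\le1$.

First, take any sequence of graphs of bounded degree that is \emph{locally convergent}, meaning that the frequency of each isomorphism type of rooted ball converges. Put independent copies of a bounded random variable with bounded density on $\B$. The normalized trace of a word is an average of bounded functions of weighted balls. Its mean therefore converges and its variance is $O(1/N)$. By Theorem~\ref{thm:brown}, the eigenvalue distribution converges to the Brown measure of the weighted local limit. For instance, boxes in $\mathbb{Z}^k$ have the same limit with open and with periodic boundary conditions.

Second, take a fixed real convolution operator of finite range on the torus $(\mathbb{Z}/\ell\mathbb{Z})^k$, and add independent copies of such a variable on the diagonal. This includes the Hatano--Nelson model \cite{HN96}. Assumption~\ref{asm:weak} holds in Scenario~\ref{sce:hom}, so as $\ell\to\infty$ the eigenvalue distribution converges to the Brown measure of the operator on $\mathbb{Z}^k$. This holds in every dimension $k$. The tridiagonal case was treated in \cite{GK00}.

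\subsection{The Circular Law on Regular Graphs}

The last theorem includes periodic band matrices whose bandwidth tends to infinity arbitrarily slowly.

\begin{theorem}\label{thm:circ}
Let $\mathcal{G}_N$ be any regular graphs with $d\to\infty$. For $(i,j)\in\B$, let $w_{ij}=\xi_{ij}/\sqrt d$, where the $\xi_{ij}$ are independent copies of a fixed bounded real variable $\xi$ with mean $0$, variance $1$, and bounded density. Then $\mu_{W_N}$ converges weakly in probability to the uniform distribution on $\mathbb{D}_1$.
\end{theorem}

\begin{proof}
Fix $z\ne0$. In this proof, constants may depend on $z$ and on the law of $\xi$.

The usual moment count shows that $W_N$ has the same limiting $*$-moments as a full matrix of such entries. Indeed, for a word of length $2k$, the expected trace is dominated by closed walks that traverse a tree with $k$ edges twice. By regularity, each such shape has $Nd^k(1+o(1))$ embeddings. All other walks, including those of odd length, contribute $o(1)$ after normalization, and the variance is $O(1/N)$.

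Thus the singular value distribution of $M$ has the same limit as in the circular law, and its second moment is bounded. By Girko's Hermitization lemma \cite[Lemma~4.3]{BC12}, the theorem follows if, for almost every $z$, the logarithm is uniformly integrable in probability for these distributions. So it suffices to show that
\begin{align}
\lim_{\eta\to0}\limsup_{N\to\infty}\E[U_\eta(z)-U(z)]=0.\label{eq:goal}
\end{align}

Let
\[
G=\left(\begin{bmatrix}0&M\\ M^*&0\end{bmatrix}-\mathrm{i}\eta\Id\right)^{-1},
\]
and let $j,j'$ be the two indices belonging to node $j$. Then $G_{jj}=\mathrm{i}u_j$ and $G_{j'j'}=\mathrm{i}v_j$, where
\[
u_j=\eta[(MM^*+\eta^2\Id)^{-1}]_{jj},\qquad v_j=\eta[(M^*M+\eta^2\Id)^{-1}]_{jj}.
\]
Put $\eta_0=d^{-1/6}$. We claim that $\E u_j\le C$ for $\eta_0\le\eta\le1$ and large $d$.

Let $M_0$ be $M$ without row and column $j$, and let $a$ and $b$ be that row and column without the diagonal entry. By the Schur complement formula, the block of $G$ on $\{j,j'\}$ is
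\[
\begin{bmatrix}-\mathrm{i}\alpha_1&\zeta\\ \bar\zeta&-\mathrm{i}\alpha_2\end{bmatrix}^{-1},\qquad\alpha_1,\alpha_2>0,\quad\zeta=w_{jj}-z-a(M_0^*M_0+\eta^2\Id)^{-1}M_0^*b.
\]
Hence $u_jv_j=\alpha_1\alpha_2/(\alpha_1\alpha_2+|\zeta|^2)^2\le1/(4|\zeta|^2)$. The vectors $a$ and $b$ are centered, have at most $d$ nonzero coordinates, and are independent of each other and of $M_0$. The matrix between them has norm at most $1/\eta$. So $\E|\zeta+z|^2\le2/(d\eta^2)\to0$, and $\min(u_j,v_j)\le1/|z|$ with probability tending to $1$. By transposition, $u_j$ and $v_j$ have the same law. Therefore $\Prob(u_j\le1/|z|)\ge1/4$ for large $d$.

Next, put $g_e=|G_{je}|+|G_{ej}|$, so that $\sum_eg_e^2\le4/\eta^2$. Resampling $w_{kl}$ changes it by at most $C/\sqrt d$. By two uses of the resolvent identity, it changes $u_j$ by at most
\[
Cd^{-1/2}g_kg_{l'}+Cd^{-1}\eta^{-2}(g_k+g_{l'}).
\]
Summing the squares over $(k,l)\in\B$, the Efron--Stein inequality gives $\operatorname{Var}u_j\le C/(d\eta^6)\le C$. Together with the preceding probability bound, this proves the claim.

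Finally, $\partial_\eta U_\eta=\frac1N\sum_ju_j$, and $\eta u_j$ is increasing in $\eta$. For $\eta_0\le\eta\le1$, the claim therefore gives
\[
\E[U_\eta-U_{\eta_0}]\le C\eta,\qquad\E[U_{\eta_0}-U_{1/d}]\le C\eta_0\log d\to0.
\]
Assumption~\ref{asm:weak} holds in Scenario~\ref{sce:rec} with fixed $\beta$ and $\rho=O(\sqrt d)$. For each fixed $s$, we eventually have $1/d\le s^{2/s}/\rho$, so \eqref{eq:ui} gives $\E[U_{1/d}-U]\to0$. This proves \eqref{eq:goal}.
\end{proof}

\section{Conclusion}\label{sec:conc}

We have shown that independent weights with bounded densities make the eigenvalue distribution of a nonsymmetric matrix local, provided that its law is invariant under transposition or under a transitive group, or that the graph is an expander. At bounded degree and under Assumption~\ref{asm:strong}, the nodes can estimate this distribution by a local iteration whose length and conditioning do not depend on $N$, followed by averaging.

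The guarantee concerns the distribution as a whole and does not locate a few outlying eigenvalues. When $W$ is a perturbation of a given matrix, it concerns the perturbed matrix. The polynomial in Theorem~\ref{thm:alg} has a large degree, and the algorithm does not hide a node's weights from its neighbors. Reducing that degree, and extending Theorem~\ref{thm:small} to discrete weights, remain open.

\begin{thebibliography}{99}
\small
\bibitem{CKSV18} D. Cohen-Steiner, W. Kong, C. Sohler, and G. Valiant, ``Approximating the spectrum of a graph,'' in \emph{Proc. KDD}, 2018.
\bibitem{BKM22} V. Braverman, A. Krishnan, and C. Musco, ``Sublinear time spectral density estimation,'' in \emph{Proc. STOC}, 2022.
\bibitem{Sahai12} T. Sahai, A. Speranzon, and A. Banaszuk, ``Hearing the clusters of a graph: A distributed algorithm,'' \emph{Automatica}, vol.~48, 2012.
\bibitem{Franceschelli13} M. Franceschelli, A. Gasparri, A. Giua, and C. Seatzu, ``Decentralized estimation of Laplacian eigenvalues in multi-agent systems,'' \emph{Automatica}, vol.~49, 2013.
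\bibitem{YangTang15} M. Yang and C. Y. Tang, ``Distributed estimation of graph spectrum,'' arXiv:1503.08192, 2015.
\bibitem{Hayhoe20} M. Hayhoe, F. Barreras, and V. M. Preciado, ``A dynamical approach to efficient eigenvalue estimation in general multiagent networks,'' arXiv:2007.05340, 2020.
\bibitem{BC12} C. Bordenave and D. Chafa\"i, ``Around the circular law,'' \emph{Probab. Surveys}, vol.~9, 2012.
\bibitem{Sniady02} P. \'Sniady, ``Random regularization of Brown spectral measure,'' \emph{J. Funct. Anal.}, vol.~193, 2002.
\bibitem{SSZ24} R. Shah, N. Srivastava, and E. Zeng, ``Sparse pseudospectral shattering,'' arXiv:2411.19926, 2024.
\bibitem{Cook18} N. A. Cook, ``Lower bounds for the smallest singular value of structured random matrices,'' \emph{Ann. Probab.}, vol.~46, 2018.
\bibitem{Tikhomirov23} K. Tikhomirov, ``On pseudospectrum of inhomogeneous non-Hermitian random matrices,'' arXiv:2307.08211, 2023.
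\bibitem{Han25a} Y. Han, ``The circular law for non-Hermitian random band matrices up to bandwidth $N^{1/2+c}$,'' arXiv preprint, 2025.
\bibitem{Han25b} Y. Han, ``Circular law for non-Hermitian block band matrices with slowly growing bandwidth,'' arXiv preprint, 2025.
\bibitem{GK00} I. Ya. Goldsheid and B. A. Khoruzhenko, ``Eigenvalue curves of asymmetric tridiagonal random matrices,'' \emph{Electron. J. Probab.}, vol.~5, 2000.
\bibitem{SSS23} A. Sah, J. Sahasrabudhe, and M. Sawhney, ``The limiting spectral law for sparse iid matrices,'' arXiv preprint, 2023.
\bibitem{Gurvits08} L. Gurvits, ``Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: One theorem for all,'' \emph{Electron. J. Combin.}, vol.~15, 2008.
\bibitem{AO17} N. Anari and S. Oveis Gharan, ``A generalization of permanent inequalities and applications in counting and optimization,'' in \emph{Proc. STOC}, 2017.
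\bibitem{SV19} D. Straszak and N. K. Vishnoi, ``Belief propagation, Bethe approximation and polynomials,'' \emph{IEEE Trans. Inform. Theory}, vol.~65, 2019.
\bibitem{Wagner11} D. G. Wagner, ``Multivariate stable polynomials: Theory and applications,'' \emph{Bull. Amer. Math. Soc.}, vol.~48, 2011.
\bibitem{AM93} M. Aizenman and S. Molchanov, ``Localization at large disorder and at extreme energies: An elementary derivation,'' \emph{Comm. Math. Phys.}, vol.~157, 1993.
\bibitem{RV15} M. Rudelson and R. Vershynin, ``Small ball probabilities for linear images of high-dimensional distributions,'' \emph{Int. Math. Res. Not.}, 2015.
\bibitem{GS02} L. Gurvits and A. Samorodnitsky, ``A deterministic algorithm for approximating the mixed discriminant and mixed volume, and a combinatorial corollary,'' \emph{Discrete Comput. Geom.}, vol.~27, 2002.
\bibitem{Bhatia97} R. Bhatia, \emph{Matrix Analysis}. Springer, 1997.
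\bibitem{NJLS09} A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, ``Robust stochastic approximation approach to stochastic programming,'' \emph{SIAM J. Optim.}, vol.~19, 2009.
\bibitem{Hutchinson90} M. F. Hutchinson, ``A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines,'' \emph{Comm. Statist. Simulation Comput.}, vol.~19, 1990.
\bibitem{Brown86} L. G. Brown, ``Lidskii's theorem in the type II case,'' in \emph{Geometric Methods in Operator Algebras}. Longman, 1986.
\bibitem{HN96} N. Hatano and D. R. Nelson, ``Localization transitions in non-Hermitian quantum mechanics,'' \emph{Phys. Rev. Lett.}, vol.~77, 1996.
\end{thebibliography}

\end{document}
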